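# Known-Sensor Hidden Markov Models Can Have Infinitely Many Local Likelihood Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observation matrix of a hidden Markov model is known, matching second order moments is a convex problem. We ask how many local maxima the likelihood can have in the same setting, given a correct model and unlimited data. No bound exists, even for three states. For every number of states $X\ge3$ we construct a positive, invertible sensor for which a periodic chain yields infinitely many local maxima in the limit, and at least $c\log N$ of them after $N$ observations. Chains with positive transition probabilities yield arbitrarily many, each in a separate region that traps the EM algorithm. For the ordinary symmetric sensor, we obtain $(X!)^{1-o(1)}$ such regions.

## I. Introduction

The transition matrix of a *hidden Markov model* (HMM) is usually fitted by climbing the likelihood, for instance with the *expectation-maximization* (EM) algorithm. For a known sensor, Mattila, Rojas, Krishnamurthy and Wahlberg [1] replace the climb by convex moment matching and one Newton-Raphson step. One of their motives is to avoid local maxima.

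It is not evident that there are any to avoid. A known sensor of full rank removes label switching and makes the model identifiable. If the hidden states were independent, only mixture weights would be unknown, and the log-likelihood would be concave. One might therefore expect a single maximum for large samples. Failing that, one would expect a number bounded in terms of the model size, as holds for any likelihood built from blocks of fixed length.

Both expectations are false. We show that:

- one fixed HMM, with three states and three outputs, has infinitely many local maxima in its limiting log-likelihood, and the number for a finite sample grows without bound as data accumulate;
- under the positivity and rank assumptions of [1], the number is unbounded at fixed model size, even if only interior maxima are counted;
- a sensor with uniform misclassification can produce false maxima however accurate it is, and almost factorially many in a large model.

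Section II states the problem and Section III gives the construction. Section IV contains the main theorem, and Section V treats the symmetric sensor. The remaining proofs are in the appendices.

### Related Work

For ARMA models of the correct order, Åström and Söderström [2] proved that the limiting likelihood has no false local maxima. For HMMs, EM is known to succeed from a good initial point under suitable conditions [3]. Zhao and Poupart [4] observed mostly unimodal likelihoods in a two-state known-sensor model. They suggested that identifiability and ample data often remove local optima in discrete models. We show that these conditions do not suffice for three or more states. Their two-state example is not settled here.

For Gaussian mixtures with unknown means, Jin et al. [5] found bad local maxima at infinite sample size, answering a question of Srebro. Améndola, Drton and Sturmfels [6] obtained arbitrarily many critical points for two Gaussians by choosing special finite data sets. In our examples the emission laws are known, the alphabet is finite, and the data are typical for the model. We know of no earlier result giving an unbounded number of limiting local maxima for an HMM of fixed size.

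The oscillation that we use comes from statistical physics. Derrida and Hilhorst [7] predicted a singularity $\eta^{2\alpha}$ in the Lyapunov exponent of certain random $2\times2$ matrices, and found a log-periodic amplitude in a solvable example. The power law was proved for smooth disorder in [8]. We show that this effect occurs in a correctly specified likelihood, and that at $\alpha=1/2$ it creates maxima. Our proofs do not rely on [7] or [8]. They use a random series of the type studied by Kesten [9], and fractional moments as is customary for disordered systems [10].

## II. Preliminaries and Problem Formulation

The states $1,\dots,X$ are read modulo $X$, and the outputs are $1,\dots,Y$. Let $\mathcal S$ be the set of row-stochastic $X\times X$ matrices. Open sets and boundaries are taken relative to $\mathcal S$. A matrix is *positive* if all its entries are, and $\min P$ is the smallest entry of $P$. We write $J=\mathbf 1\mathbf 1^T/X$.

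### A. Problem Formulation

The data $y_0,y_1,\dots$ come from a chain $x_0,x_1,\dots$ with irreducible transition matrix $P^*$ and uniform initial law. The sensor $B_{ij}=\Pr[y_k=j\mid x_k=i]$ is known. For a candidate $P\in\mathcal S$, put
$$p_n(P)=\sum_{z_0,\dots,z_{n-1}}\ \prod_{k=0}^{n-2}P_{z_kz_{k+1}}\prod_{k=0}^{n-1}B_{z_ky_k}.$$
The log-likelihood is $l_N(P)=\log p_{N+1}(P)-\log X$.

As a function of the observed word, $p$ satisfies
$$(\min P)\,p(u)p(v)\le p(uv)\le p(u)p(v).\tag{1}$$
As in [11], Kingman's subadditive ergodic theorem gives $l_N(P)/N\to\ell(P)$ almost surely. For every $n$,
$$\frac{\mathbb E\log p_n(P)+\log\min P}{n}\le\ell(P)=\inf_m\frac{\mathbb E\log p_m(P)}{m}.\tag{2}$$
The expectations in (2) refer to the stationary law, which is equivalent to the law of the data.

We count maxima in a way that never counts a flat ridge twice.

**Definition 1.** Let $F:\mathcal S\to[-\infty,\infty)$ be upper semicontinuous. An open set $U\subset\mathcal S$ is a *trap* of $F$ if there are positive matrices $P_0\in U$ and $P_1\in\mathcal S$ with
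$$\max_{\partial U}F<F(P_0),\qquad \max_{\overline U}F<F(P_1).$$

Every trap contains a local maximum that is not global.

**Problem 1.** For fixed $X$ and $Y$, and a positive sensor of full row rank, how many pairwise disjoint traps can $\ell$ have?

Traps survive perturbation and sampling, and they confine EM.

**Lemma 1.** *The function $\ell$ is jointly upper semicontinuous in $(P,P^*,B)$, and jointly continuous wherever $P$ is positive. Here $B$ may have zero entries. Let $U$ be a trap of $\ell$.*

1. *$U$ remains a trap for all nearby pairs $(P^*,B)$.*
2. *If $B$ is positive, then almost surely $U$ is a trap of $l_N$ for all large $N$. Moreover, EM started in a fixed neighbourhood of $P_0$ never leaves $U$.*

The proof is in Appendix A.

## III. Two-Step Construction

Let $C$ be the transition matrix of the cycle $i\mapsto i+1$. The true chain will be
$$P^*_\kappa=(1-\kappa)C+\kappa J,$$
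and $\ell_\kappa$ denotes its limiting log-likelihood. We first take $\kappa=0$. Since $\ell_0$ is an almost sure limit, we may condition on $x_k\equiv k$. The outputs are then independent, and $y_k$ is drawn from row $k$ of $B$.

### Step 1. A Cycle in the Wrong Order

Let $B$ be positive with distinct rows. For a permutation $\sigma$, let $C_\sigma$ be the cycle $\sigma(k)\mapsto\sigma(k+1)$, and put
$$d(P)=\max_k\big(1-P_{\sigma(k),\sigma(k+1)}\big),\qquad \lambda_\sigma=\frac1X\sum_{k=1}^X\mathbb E\log B_{\sigma(k),y_k}.$$
Keeping only the path $z_k=\sigma(k)$ shows that
$$\ell_0\big((1-t)C_\sigma+tJ\big)\ge\lambda_\sigma+\log(1-t).\tag{3}$$
Gibbs' inequality gives $\lambda_\sigma<\lambda_{\rm id}$ for $\sigma\ne{\rm id}$. Applying (3) to the identity, we can thus fix a positive $P_1$ with
$$\ell_0(P_1)>\lambda_\sigma\quad\text{for all }\sigma\neq{\rm id}.\tag{4}$$

Any hidden path can be written as $z_k=\sigma(k+s_k)$. We call $s_k$ its *phase*, and a change of phase a *slip*. For $s\not\equiv0$, define
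$$L_k(s)=\frac{B_{\sigma(k+s),y_k}}{B_{\sigma(k),y_k}},\qquad \rho_s=\prod_{k=1}^X\mathbb E\,L_k(s)^{1/2},\qquad R_k(s)=\sum_{l\ge k}\prod_{i=k}^lL_i(s).$$

**Lemma 2.** *Suppose that $\rho_s\le1$ for all $s\not\equiv 0$. Then $\ell_0(C_\sigma)=\lambda_\sigma$. Uniformly as $\eta=d(P)\to0$,*
$$\ell_0(P)\le\lambda_\sigma-\frac\eta X+\sum_{s:\,\rho_s=1}\max_k\mathbb E\log\big(1+4\eta^2R_k(s)\big)+o(\eta).\tag{5}$$

The proof is in Appendix B. Informally, allowing slips costs order $\eta$ per observation. Leaving phase $0$ and returning takes two slips, so it pays only when the data offer a likelihood ratio above $\eta^{-2}$. If $\rho_s=1$, such stretches occur at a rate of order $\eta$, and gain and cost are comparable at every scale.

### Step 2. A Critical Lattice Sensor

Let $X\ge3$, and let $\sigma$ exchange the states $2$ and $3$. Fix
$$g=4X2^X,\qquad\tau=(100gX)^2.$$
For large $K$ and $\omega\in[\tau/2,2\tau]$, define an $X\times X$ matrix $V$ by
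$$V_{i1}=1,\qquad V_{i2}=\begin{cases}\tau,&i\in\{2,3\},\\ \tau/K,&\text{otherwise},\end{cases}\qquad V_{i3}=\begin{cases}\omega K^{-3/2},&i=3,\\ \omega K^{-1/2},&\text{otherwise}.\end{cases}$$
For $j\ge4$, let $V_{jj}=K^{-2}$, and let $V_{ij}=K^{-1}$ if $i\ne j$. The sensor is
$$B_{ij}=V_{ij}/r_i,\qquad r_i=\textstyle\sum_jV_{ij}.\tag{6}$$
It is positive. It is also invertible, because the column space of $V$ contains $\mathbf 1$, $e_2+e_3$ and $e_3,\dots,e_X$.

Within each column of $V$, all ratios are powers of $K$. This makes the gain from slips arrive in discrete portions as $\eta$ varies. The parameter $\omega$ is used to reach the critical case.

**Lemma 3.** *For all large $K$ there is $\omega=\omega(K)$ such that $\rho_{-1}=1$ and $\rho_s<1$ for $s\not\equiv0,-1$. Moreover, $\omega(K)\to\tau$ as $K\to\infty$.*

*Proof.* The row sums cancel over a period, so $\rho_s=\prod_{k=1}^Xm_k(s)$ with
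$$m_k(s)=\frac1{r_k}\sum_jV_{kj}\Big(\frac{V_{\sigma(k+s),j}}{V_{\sigma(k),j}}\Big)^{1/2}.$$
Let $K\to\infty$. Then $r_2,r_3\to1+\tau$, and the other row sums tend to $1$. Columns $j\ge4$ contribute $O(K^{-1/2})$. Evaluating the first three columns gives, uniformly in $\omega$,
$$m_2(s)\to\frac{1+\omega+\tau\,{\rm I}\{s\equiv1\}}{1+\tau},\qquad m_3(s)\to\frac{1+\tau\,{\rm I}\{s\equiv-1\}}{1+\tau},\tag{7}$$
and $m_k(s)\to1$ for the other $k$.

Since $X\ge3$, we have $1\not\equiv-1$. Hence $\rho_{-1}\to(1+\omega)/(1+\tau)$, while every other $\rho_s$ has a limit of at most $(1+3\tau)/(1+\tau)^2<1$. The intermediate value theorem gives $\omega(K)$, and uniform convergence gives $\omega(K)\to\tau$. ∎

## IV. Analysis

We use the sensor (6) with $\omega=\omega(K)$. Put
$$\eta_h=K^{-h/2-1/4},\qquad U_h=\{P:\eta_h<d(P)<\eta_{h-1}\}.$$
The sets $U_h$ are disjoint shells that shrink to $C_\sigma$. The next lemma places a valley on each shell boundary and a higher point inside each shell.

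**Lemma 4.** *Fix $K$ sufficiently large. For all sufficiently large integers $h$:*

1. *$\ell_0(P)\le\lambda_\sigma-\eta_h/(2X)$ whenever $\eta_h\le d(P)\le2\eta_h$;*
2. *some $Q_h\in U_h$ satisfies $\min Q_h\ge\eta_h$ and $\ell_0(Q_h)>\lambda_\sigma$.*

*Proof (outline).* Up to bounded terms, the log-likelihood ratio of phase $-1$ is $\log K$ times an integer random walk. This walk reaches level $h$ with probability of order $K^{-h/2}$. In the middle of $U_h$, excursions to level $h$ have just become profitable, and their gain exceeds the cost of allowing slips. At the outer boundary, the cost has grown by a factor of order $K^{1/4}$, but the gain only by a factor of order $\log K$. Appendix C gives the full proof. ∎

We can now answer Problem 1.

**Theorem 1.** *For every $X\ge3$ there are a positive invertible $X\times X$ sensor and a constant $c>0$ such that:*

*(a) For $P^*=C$, the function $\ell$ has infinitely many disjoint traps. It takes infinitely many different values at local maxima.*

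*(b) For $P^*=C$, almost surely $l_N$ has at least $c\log N$ disjoint traps for all large $N$.*

*(c) For the positive matrix $P^*_\kappa$, with $\kappa>0$ small enough, $\ell$ has at least $c\log(1/\kappa)$ disjoint traps.*

*In addition:*

*(d) For every $M$ there is a nonempty open set of positive pairs $(P^*,B)$, with $B$ of size $X\times2X$ and rank $X$, for which $\ell$ has $M$ disjoint traps consisting of positive matrices.*

*Proof.* By upper semicontinuity at $C_\sigma$, we have $\limsup_h\max_{\overline U_h}\ell_0\le\lambda_\sigma$. Together with Lemma 4 and (4), this makes $U_h$ a trap for every large $h$. The maxima over these traps exceed $\lambda_\sigma$ and converge to it, which proves (a).

Parts (b) and (c) follow by comparing $l_N/N$ and $\ell_\kappa$ with $\ell_0$ at the scale $\eta_h$. This is done in Appendix D.

For (d), choose $\kappa>0$ so that (c) gives $M$ traps. Replace the sensor by
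$$B_\delta=[\,(1-\delta)B\quad\delta I\,].$$
At $\delta=0$ the likelihood is unchanged, so by Lemma 1 the traps persist for small $\delta>0$. The word $(X+i,X+j)$ now has positive true probability. If $P_{ij}=0$, this word has likelihood zero, and (2) gives $\ell(P)=-\infty$. Intersecting a trap with the set of positive matrices therefore gives another trap. By Lemma 1, these smaller traps persist for all nearby pairs, among which the positive pairs of full rank form a nonempty open set. ∎

The models in (c) and (d) satisfy the assumptions of [1]. By Lemma 1, each of their traps confines EM on every sufficiently long record, almost surely. In (d) the resulting maxima of $l_N$ are interior, so they are zeros of the score and fixed points of EM.

*Remark.* The effect requires the unbounded memory of the full likelihood. Consider instead a criterion $\sum_w c_w\log p(w)$ over words of a fixed length $n$, with $B$ positive. On each face of $\mathcal S$, its critical set is semialgebraic, with complexity bounded in terms of $X,Y,n$. That set has boundedly many connected components [12], and the criterion is constant on each. The number of disjoint traps is therefore bounded in terms of $X,Y,n$.

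## V. Evaluation for the Symmetric Sensor

Step 2 uses a tuned sensor, but Step 1 alone produces traps for the most common noise model. Let $Y=X$, with $B_{ii}=1-\varepsilon$ and $B_{ij}=\varepsilon/(X-1)$ for $j\ne i$.

**Theorem 2.** *The following hold for all $\kappa\ge0$ that are small enough given the other parameters.*

*(a) Fix $X\ge4$ and $\Delta>0$. For every sufficiently small $\varepsilon>0$, the function $\ell_\kappa$ has a trap on which it lies at least $\Delta$ below its maximum.*

*(b) Fix $\varepsilon\in(0,1)$. As $X\to\infty$, the function $\ell_\kappa$ has at least $(X!)^{1-o(1)}$ disjoint traps.*

*Proof.* By Lemma 1 it suffices to take $\kappa=0$. Suppose that $\sigma\ne{\rm id}$ and all $\rho_s<1$. Then (3)–(5) show that $\{d<\eta\}$ is a trap for every small $\eta$, and that $\ell_0\le\lambda_\sigma$ on it. Different cycles give disjoint traps.

Write $\alpha=1-\varepsilon$, $\beta=\varepsilon/(X-1)$ and $u=\sqrt{\alpha/\beta}$. In both parts, $u>1$. For $s\not\equiv0$,
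$$\mathbb E\,L_k(s)^{1/2}=\begin{cases}2\sqrt{\alpha\beta}+(X-2)\beta\le\varepsilon+2/u,&\sigma(k)=k,\\ \alpha u+\beta/u+(X-2)\beta\le u,&\sigma(k+s)=k,\\ \alpha+\beta u+\beta/u+(X-3)\beta\le1+1/u,&\text{otherwise}.\end{cases}$$
With $f_s=\#\{k:\sigma(k+s)=k\}$, it follows that
$$\rho_s\le(\varepsilon+2/u)^{f_0}\,u^{f_s}\,(1+1/u)^X.\tag{8}$$

For (a), let $\sigma$ exchange $2$ and $3$. Then $f_0\ge2$, $f_s\le1$ and $\varepsilon=O(u^{-2})$, so $\rho_s\to0$ as $\varepsilon\to0$. The gap $\lambda_{\rm id}-\lambda_\sigma=\frac2X(\alpha-\beta)\log(\alpha/\beta)$ tends to infinity.

For (b), let $\sigma$ fix the first $\lceil X^{2/3}\rceil$ states and permute the remaining $m$ uniformly at random. For $s\not\equiv0$,
$$\Pr[f_s\ge j]\le\binom mj\frac{(m-j)!}{m!}=\frac1{j!}.$$
For large $X$, at least half of these permutations therefore have $f_s\le\sqrt X$ for all $s\not\equiv0$. Since $u$ is of order $\sqrt X$, (8) gives
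$$\log\rho_s\le X^{2/3}\log(\varepsilon+o(1))+O(\sqrt X\log X)<0.$$
All these permutations fix state $1$, so they define different cycles. We obtain at least $m!/2-1=(X!)^{1-o(1)}$ traps. ∎

## VI. Conclusion

A known sensor makes moment matching convex, but it places no bound on the number of local likelihood maxima once there are three states. More data can even create more of them. A consistent initial estimate, such as the first step of [1], thus guards against a failure that persists at every large sample size.

The constants in Theorem 1 are far from practical, its traps are narrow, and we make no claim about how often a random start enters one. We leave open whether two states always give a single maximum, and whether a positive $P^*$ can give infinitely many traps.

## Appendix A: Proof of Lemma 1

*1) Continuity.* Write $\mathbb E\log p_n=\sum_wq(w)\log p(w)$, where $q$ is the true stationary law of words of length $n$ and $0\log0=0$. Both $q$ and $p$ are continuous in the parameters, and $p\le X$. Each term is therefore upper semicontinuous, and so is the infimum in (2).

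If $P$ is positive, then $p(w)\ge(\min P)^nq(w)$. Each term is then continuous, even where $q(w)=0$. By (2), $\ell$ is a locally uniform limit of continuous functions there. Since $\partial U$ and $\overline U$ are compact, the strict inequalities of Definition 1 persist. This proves claim 1.

*2) Finite samples.* Let $B$ be positive, let $A\subset\mathcal S$ be compact, and let $a>\max_A\ell$. By (2) and continuity, each point of $A$ has a neighbourhood $O$ and an $n$ with $\mathbb E\log\sup_Op_n<na$. The quantity $\sup_Op$ is submultiplicative in the word. Kingman's theorem and a finite cover give
$$\limsup_N\max_A l_N/N<a\quad\text{almost surely}.$$
Apply this to $\partial U$ and $\overline U$, and use pointwise convergence at $P_0$ and $P_1$. It follows that $U$ is eventually a trap of $l_N$.

For positive $P$ and $P'$,
$$N^{-1}|l_N(P)-l_N(P')|\le\max_{i,j}|\log(P_{ij}/P'_{ij})|.\tag{9}$$
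Hence, eventually, $l_N>\max_{\partial U}l_N$ throughout a fixed neighbourhood of $P_0$.

*3) EM.* We use the capture argument for majorization algorithms; see [13]. The EM update $P^+$ of a positive $P$ is positive. It maximizes the concave function $H(P')=\sum n_{ij}\log P'_{ij}$, where the $n_{ij}$ are the expected transition counts. The EM inequality is
$$l_N(P')-l_N(P)\ge H(P')-H(P).$$
Thus $l_N\ge l_N(P)$ on the whole segment from $P$ to $P^+$. The polygon through the iterates cannot meet $\partial U$, so it stays in $U$. ∎

## Appendix B: Proof of Lemma 2

At $C_\sigma$, only paths of constant phase contribute. Jensen's inequality gives $\sum_{k=1}^X\mathbb E\log L_k(s)\le2\log\rho_s\le0$. Phase $0$ therefore has the largest growth rate, and $\ell_0(C_\sigma)=\lambda_\sigma$.

*1) Path probabilities.* Let $0<\eta=d(P)\le1/(2X)$. Let $a$ be the geometric mean of the $X$ entries $P_{\sigma(k),\sigma(k+1)}$. Then $a\le e^{-\eta/X}$ and $a^X\ge1/2$.

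A slip has probability at most $\eta$. A run of $m$ transitions without slips has probability at most $a^{m-X+1}$. A path with $N$ transitions, of which $\nu$ are slips, thus has probability at most
$$\eta^\nu a^{N-\nu-(\nu+1)(X-1)}\le2a^N(2\eta)^\nu.$$

*2) Excursions.* An *excursion* starting at $k$ is a finite sequence of nonzero phases $s_k,\dots,s_l$. Give it the weight $(2\eta)^\nu\prod_{i=k}^lL_i(s_i)$, where $\nu$ counts its internal slips, its departure from phase $0$ and its return. Let $W_k$ be the total weight of all excursions starting at $k$.

Extend each path by $s_{-1}=s_{N+1}=0$, which adds at most two slips. The path is determined by its excursions, and at most one starts at each time. Therefore
$$\frac{p_{N+1}(P)}{\prod_{k=0}^NB_{\sigma(k),y_k}}\le2a^N(2\eta)^{-2}\prod_{k=0}^N(1+W_k).$$
Since $B$ is positive, $l_N/N$ is bounded. Taking expected logarithms and letting $N\to\infty$ gives
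$$\ell_0(P)\le\lambda_\sigma-\eta/X+\max_k\mathbb E\log(1+W_k).\tag{10}$$

*3) Fractional moments.* Put $\phi_s(\theta)=\sum_{k=1}^X\log\mathbb E\,L_k(s)^\theta$. This function is strictly convex, since $B$ is positive with distinct rows. We have $\phi_s(0)=0$ and $\phi_s(1/2)\le0$, so $\phi_s(2/5)<0$. With $\theta=2/5$, it follows that
$$G=\max_k\sum_{s\not\equiv0}\sum_{l\ge k}\prod_{i=k}^l\mathbb E\,L_i(s)^\theta<\infty.$$

Write $W_k=4\eta^2\sum_{s\not\equiv0}R_k(s)+W_k'$, where $W'_k$ collects the excursions with $j\ge2$ intervals of constant phase. Subadditivity of $t\mapsto t^\theta$ and independence give, for small $\eta$,
$$\mathbb E(W_k')^\theta\le\sum_{j\ge2}(2\eta)^{\theta(j+1)}G^j=O(\eta^{6/5}).$$
The function $\log(1+t)$ is subadditive, and it is at most $t^\theta/\theta$ for any $\theta\in(0,1]$. So $W_k'$ contributes $o(\eta)$ to (10).

Finally, if $\rho_s<1$, then $\phi_s(\theta')<0$ for some $\theta'\in(1/2,1)$. In that case $\mathbb E R_k(s)^{\theta'}<\infty$, and phase $s$ contributes $O(\eta^{2\theta'})=o(\eta)$. The remaining terms are those in (5). ∎

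## Appendix C: Proof of Lemma 4

### A. The Random Walk

Define $\xi_i\in\{-1,0,1\}$ by $K^{\xi_i}=V_{\sigma(i-1),y_i}/V_{\sigma(i),y_i}$. These variables are independent, and their laws have period $X$. The row sums telescope:
$$\prod_{i=k}^lL_i(-1)=\frac{r_{\sigma(l)}}{r_{\sigma(k-1)}}\,K^{\xi_k+\dots+\xi_l}.\tag{11}$$

Let $m_i=m_i(-1)=\mathbb E K^{\xi_i/2}$. By Lemma 3 and (7), $\prod_{i=1}^Xm_i=1$, and each $m_i\to1$ as $K\to\infty$. From the entries of $V$, we have $\Pr[\xi_i=0]\to1$ for $i\not\equiv2$. Both $\Pr[\xi_2=-1]$ and $K^{1/2}\Pr[\xi_2=1]$ tend to $\tau/(1+\tau)$. For all large $K$, therefore:

- **(F1)** $1/2\le\prod_{i=k}^lm_i\le2$ for all $k\le l$.
- **(F2)** $\prod_{i=1}^X\mathbb E\,2^{\xi_i}\le3/4$.
- **(F3)** $\Pr[\xi_2=1]\prod_{1\le i\le X,\,i\ne2}\Pr[\xi_i=0]\ge K^{-1/2}/2$.
- **(F4)** $r_3/r_1\ge\tau$, and $r_i/r_j\le2\tau$ for all $i,j$.

For any starting time $k$, put $S_n=\xi_k+\dots+\xi_{k+n-1}$, with $S_0=0$. By (F2),
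$$\sum_{n\ge0}\Pr[S_n\ge0]\le\sum_{n\ge0}\mathbb E\,2^{S_n}\le\sum_{n\ge0}2^X(3/4)^{\lfloor n/X\rfloor}=g.\tag{12}$$
The process $\Lambda_n=K^{S_n/2}/\prod_{i=k}^{k+n-1}m_i$ is a positive martingale with mean $1$.

### B. The Valleys

For $j\in\mathbb Z$, let $Z_j=\#\{n\ge1:S_n=j\}$. The maximal inequality for $\Lambda_n$ and (F1) give
$$\Pr[Z_j\ge1]\le2K^{-j/2}.$$
Restarting the walk at its first visit to $j$ and using (12) gives $\mathbb E[Z_j\mid Z_j\ge1]\le g$. By (11) and (F4),
$$R_k(-1)\le2\tau\sum_jK^jZ_j.$$

Let $\eta_h\le\eta\le2\eta_h$. Subadditivity and Jensen's inequality yield
$$\begin{aligned}\mathbb E\log\big(1+4\eta^2R_k(-1)\big)&\le2\sum_{j\in\mathbb Z}K^{-j/2}\log\big(1+32\tau gK^{j-h-1/2}\big)\\&=2\eta_h\sum_{t\in\mathbb Z+1/2}K^{-t/2}\log(1+32\tau gK^t).\end{aligned}$$
The last sum does not depend on $h$. As $K\to\infty$, its terms with $t<0$ total $O(K^{-1/4})$, and those with $t>0$ total $O(K^{-1/4}\log K)$.

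Fix $K$ so large that the right side is at most $\eta_h/(4X)$. By Lemma 3, this is the only term in the sum in (5). The remainder $o(\eta)$ is at most $\eta_h/(4X)$ for large $h$, which proves claim 1.

### C. The Peaks

Put
$$\zeta=2\tau^{-1/2}K^{-h/2},\qquad Q_h=(1-X\zeta)C_\sigma+X\zeta J.$$
Then $\min Q_h=\zeta$ and $d(Q_h)=(X-1)\zeta$. If $K$ is large, both numbers lie strictly between $\eta_h$ and $\eta_{h-1}$. We bound $\ell_0(Q_h)$ from below using one hidden path, chosen from the data. Assume $h\ge2$ and $K\ge16$.

A *trial* starts at a time $k\equiv2$. Let $T$ be the first $n$ with $S_n\in\{-1,h-1\}$, and let $l$ be the first time $l\ge k+T$ with $l\equiv2$. The trial *succeeds* if
$$S_T=h-1,\qquad\xi_i=0\ \text{ for }k+T\le i<l,\qquad\xi_l=1.$$
The next trial starts at $l+X$. Successive trials are independent and identically distributed.

The steps have size at most one, so $0\le S_n<h-1$ for $n<T$. By (12), $\mathbb ET\le g$. The mean spacing of the trials is thus at most $g+2X\le2g$.

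The martingale is bounded up to time $T$. Optional stopping and (F1) give
$$1\le2K^{(h-1)/2}\Pr[S_T=h-1]+2K^{-1/2},$$
so $\Pr[S_T=h-1]\ge K^{-(h-1)/2}/4$. By (F3), a trial succeeds with probability at least $K^{-h/2}/8$. By the law of large numbers, successes occur at a rate of at least $K^{-h/2}/(16g)$ per observation.

Take the path that has phase $-1$ on $[k,l]$ for each completed successful trial, and phase $0$ elsewhere. Each success uses two slips of probability $\zeta$. By (11) and (F4), it multiplies the emission probability by $(r_3/r_1)K^h\ge\tau K^h$. Its net factor is at least $\zeta^2\tau K^h=4$. Every other transition has probability at least $1-X\zeta$. Hence
$$\ell_0(Q_h)-\lambda_\sigma\ge\frac{K^{-h/2}\log4}{16g}+\log(1-X\zeta)\ge K^{-h/2}\Big(\frac1{16g}-\frac{4X}{\sqrt\tau}\Big)>0,$$
because $\sqrt\tau=100gX$. ∎

## Appendix D: Proof of Theorem 1(b) and (c)

*1) A comparison principle.* Let $F$ be $l_N/N$ or $\ell_\kappa$. We claim that there is $h_0$, independent of $N$ and $\kappa$, such that for $h\ge h_0$ the set $U_h$ is a trap of $F$ provided that
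$$|F(P)-\ell_0(P)|\le\frac{\eta_h}{8X}\quad\text{whenever }\min P\ge\eta_h^2/X.\tag{13}$$

For $P\in\overline U_h$, set $\tilde P=(1-\eta_h^2)P+\eta_h^2J$. Then (13) applies to $\tilde P$, and $d(P)\le d(\tilde P)\le2d(P)$. Since $\tilde P\ge(1-\eta_h^2)P$ entrywise, we also have $F(P)\le F(\tilde P)+2\eta_h^2$. For large $h$, Lemma 4 now gives
$$\max_{\partial U_h}F\le\lambda_\sigma-\frac{\eta_h}{4X},\qquad F(Q_h)>\lambda_\sigma-\frac{\eta_h}{8X}.$$
Upper semicontinuity of $\ell_0$ at $C_\sigma$ gives $\max_{\overline U_h}F\le\lambda_\sigma+o(1)$ as $h\to\infty$. Meanwhile $F(P_1)\ge\ell_0(P_1)-o(1)$. By (4), the claim follows.

*2) Positive chains.* Let $b=-\log\min B$. For every $P$ and every word, $n^{-1}\log p_n$ lies in the interval $n^{-1}\log X+[-b,0]$. By coupling, the laws of $n$ outputs under $P^*_\kappa$ and $C$ differ by at most $n\kappa$ in total variation. Hence (2) gives
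$$|\ell_\kappa(P)-\ell_0(P)|\le bn\kappa+n^{-1}\log(1/\min P).$$
Take $n=\lceil\kappa^{-1/2}\rceil$. On $\{\min P\ge\kappa\}$, the right side is $O(\kappa^{1/2}\log(1/\kappa))$. For small $\kappa$, condition (13) therefore holds for every $h\ge h_0$ with $\eta_h\ge\kappa^{1/3}$. There are at least $c\log(1/\kappa)$ such $h$, which proves (c).

*3) Finite samples.* Let $\kappa=0$ and $\min P\ge1/N$. Cut the data into blocks of length $n=X\lceil\sqrt N\rceil$. Given $x_0$, the complete blocks are independent and identically distributed, and their number is of order $\sqrt N$.

By (1), $l_N(P)/N$ is within $O(N^{-1/2}\log N)$ of the block average of $n^{-1}\log p_n(P)$. By (1) and the law of large numbers, the conditional mean of this average is within $n^{-1}\log N$ of $\ell_0(P)$. By Hoeffding's inequality, the average deviates from its mean by more than $N^{-1/5}$ with probability at most $2\exp(-c'N^{1/10})$, for some $c'>0$.

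Take a union bound over an $N^{-2}$-net of $\{\min P\ge1/N\}$, which has polynomial size. Extend to all points using (9), which also holds for $\ell_0$. The Borel-Cantelli lemma gives, almost surely,
$$\sup_{\min P\ge1/N}|l_N(P)/N-\ell_0(P)|=O(N^{-1/5}).$$
For large $N$, condition (13) thus holds for every $h\ge h_0$ with $\eta_h\ge N^{-1/6}$. There are at least $c\log N$ such $h$, which proves (b). ∎
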